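# The Likelihood Principle and Inconsistency under Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Grünwald [2006] gave a model, built from classifiers $c_0,c_1,\ldots$, in which Bayesian inference is inconsistent under misspecification. We show that in this model the failure extends to *every* procedure that sees the data only through the likelihood function and the sample size $m$, provided that it learns quickly when the model is right. 'Quickly' means that, uniformly over designs, true classifiers $c_k$ and noise levels up to $1/4$, its excess risk is at most $\varphi((\ln(k+2)+t)/m)$ with probability $1-e^{-t}$, where $\varphi(x)=o(\sqrt x)$. For each such procedure there is a fixed distribution, with Bayes-optimal classifier $c_0$, under which the excess risk almost surely stays away from zero along a geometric sequence of sample sizes. The square root is the exact threshold. We also determine, up to constants, the trade-off between speed inside the model and risk outside it.

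We then show that the unlabelled inputs supply all that is missing. Any prior on any set of classifiers can be multiplied by an explicit function of the inputs so that the ordinary posterior, with the noise level confined to a compact subset of $(0,1/2)$, obeys a margin-adaptive oracle inequality under every distribution. In Grünwald's model this posterior has $\varphi(x)=O(x)$ and is always consistent.

## 1 Introduction

The examples of Grünwald [2006] and Grünwald and Langford [2007] leave open what causes Bayes to fail under misspecification. One might blame the prior, the weight given to the likelihood, or the way predictions are drawn from the posterior. We show that the cause lies in the likelihood function itself. A misspecified source can produce likelihood functions that a well-specified source, calling for the opposite prediction, could also have produced. We also show that Bayes' rule can be kept if the prior may depend on the design.

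Section 2 defines the procedures and guarantees that we study. Section 3 describes the model, a family of misspecified distributions, and the design-dependent prior. The results are stated in Section 4 and proved in Section 5. Section 6 covers earlier work and the limits of our results.

## 2 General Setting: Likelihood-Based Classification

**Models and Risk** The data $(X_1,Y_1),\ldots,(X_m,Y_m)$ are i.i.d. $\sim P^*$, with $Y\in\{0,1\}$. Let $\mathcal C$ be a set of $\{0,1\}$-valued classifiers, with $(c,x)\mapsto c(x)$ measurable. For $c\in\mathcal C$ and $\theta\in(0,1/2)$, the conditional distribution $p_{c,\theta}$ makes $Y$ differ from $c(X)$ with probability $\theta$, whatever $X$ is. If $c$ makes $L(c)$ mistakes on the sample, the likelihood is

$$\theta^{L(c)}(1-\theta)^{m-L(c)}=(1-\theta)^m e^{-\beta L(c)},\qquad \beta=\ln\frac{1-\theta}{\theta}. \tag{1}$$

A *predictor* is any measurable $h$ with values in $[0,1]$, where $h(x)$ is the probability of predicting 1. Its risk is $R(h)=E|Y-h(X)|$. We write $d(c,c')=P^*(c(X)\ne c'(X))$, and $\rho f$ for the integral of $f$ under $\rho$. The *Gibbs predictor* of a distribution $\rho$ on $\mathcal C$ is $h(x)=\int c(x)\rho(dc)$. Its risk is $\rho R$.

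**Procedures** Let $\mathcal C=\{c_0,c_1,\ldots\}$ and $L_k=L(c_k)$. A procedure turns a sample of size $m$ into a predictor $\hat h_m$. It is *likelihood-based* if

$$\hat h_m(x)=\Psi_m\big((L_k)_{k\ge0},\zeta,x\big)$$

for a measurable $\Psi_m$ and a random seed $\zeta$ independent of the data. By (1), this covers every procedure that obeys the likelihood principle for $(c,\theta)$. Examples are the Bayesian predictive, MAP and Gibbs classifiers, empirical Bayes, two-part MDL, and tempered posteriors whose learning rate is computed from the likelihood function. Priors may depend on $m$, and $\hat h_m$ need not belong to $\mathcal C$.

**Guarantees** Put $K_k=\ln(k+2)$, the description length of $c_k$ up to a constant factor. A *design* $Q$ is a distribution for $X$. The well-specified distribution with design $Q$ and conditional $p_{c_k,\theta}$ is denoted by $P_{Q,k,\theta}$.

Given nondecreasing functions $\varphi_m$, a procedure *has rate $\varphi_m$ inside the model* if, for all large $m$,

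$$P_{Q,k,\theta}\Big(R(\hat h_m)-\theta>\varphi_m\Big(\frac{K_k+t}{m}\Big)\Big)\le e^{-t}\qquad\text{for all } Q,\ k,\ \theta\in(0,\tfrac14],\ t\ge1. \tag{2}$$

It is *consistent under misspecification* if, for every $P^*$, the positive part of $R(\hat h_m)-\inf_kR(c_k)$ tends to 0 in probability.

## 3 Specific Setting: 'active' and 'idle' classifiers

**The Model $\mathcal M$** We use the model of Grünwald [2006]. Here $X\in[0,1]$, and $c_k(x)=1$ exactly when binary digits $k+1$ and $k+2$ of $x$ agree. Expansions of $x<1$ do not end in an infinite run of ones, and $c_k(1)=1$.

Every $z\in\{0,1\}^{\{0,1,\ldots\}}$ is the agreement pattern of two complementary digit sequences, at least one of which is admissible. Hence $x\mapsto(c_k(x))_k$ has a Borel right inverse. We fix one, and use it to regard $x$ as a binary sequence with $c_k(x)=x_k$.

**The True Distributions $P^*_Z$** Fix $\mu\in(0,1/4]$ and a nonincreasing sequence $(\Delta_m)$ with

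$$\Delta_m\le 2^{-10}\ \text{ for all } m,\qquad \Delta_m\ge(\ln m)^2/\sqrt m\ \text{ for large } m. \tag{3}$$

Put $\omega_m=\mu\Delta_m^2m$ and $\Delta_\infty=\lim\Delta_m$. Choose $m_1<m_2<\cdots$ such that $100\,\omega_{m_{j+1}}\ge m_j$. If $\Delta_m$ is constant, we take this sequence to be geometric. Let

$$\delta_l=\Delta_{m_l},\qquad N_l=\lceil \exp(300\,\omega_{m_l})\rceil,\qquad I_l=\{k:N_l^3\le k<2N_l^3\}.$$

Then $N_{l+1}\ge e^{3m_l}\ge 2N_l$, so the *levels* $I_l$ are disjoint.

Given $Z\subseteq\bigcup_lI_l$, call the indices in $Z$ *active* and all other indices $k\ge1$ *idle*. To sample from $P_Z^*$, draw $U$ uniformly from $[0,1]$. The example is *hard* if $U>1-2\mu$. Given $U$, the label and all coordinates of $X$ are independent, with the following distributions.

- On hard examples, $Y=1$ with probability $1/2-\Delta_\infty$. On other examples, $Y=0$.
- Coordinate 0 is always 0.
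- An idle coordinate is a fair coin.
- An active coordinate in $I_l$ is a fair coin on hard examples. On other examples it equals $\mathbf 1\{U\le\mu\delta_l\}$.

For every $Z$, the classifier $c_0$ is Bayes-optimal, and

$$R(c_0)\le\mu,\qquad P^*_Z(Y\ne c_0(X)\mid X)\le\tfrac12-\Delta_\infty. \tag{4}$$

The conditional Kullback–Leibler divergence from $P_Z^*$ to $\mathcal M$ is at most the binary entropy of $\mu$, so it can be made arbitrarily small.

**The Corrected Prior** For our positive result, $\mathcal C$ is arbitrary and $\Pi$ is any prior on it. Let $D(c,c')$ be the number of $i\le m$ with $c(X_i)\ne c'(X_i)$. With $\lambda_i=2^{-i}$, define

$$F_i(c)=-\frac1{\lambda_i}\ln\int e^{-\lambda_i^2D(c,c')}\,\Pi(dc'),\qquad \Phi(c)=\sum_{i\ge1}F_i(c). \tag{5}$$

Thus $\Phi(c)\in[0,m]$ measures, across all scales, how little prior mass lies near $c$ on the observed inputs. Fix $b\ge1$, give $\beta$ any prior supported in $[1/b,b]$, and let

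$$\Pi_X(dc\mid\beta)\ \propto\ e^{-6\beta\Phi(c)}\,\Pi(dc). \tag{6}$$

This prior does not involve the labels. The *corrected posterior* $\hat\rho$ is the marginal distribution of $c$ obtained from (6) and the likelihood (1) by Bayes' rule.

## 4 Results

**Inconsistency** Our main result needs the guarantee inside the model at only one confidence level.

**Theorem 1.** *Let $\mu\in(0,1/4]$, and let the nonincreasing sequence $(\Delta_m)$ satisfy (3). Consider a likelihood-based procedure for $\mathcal M$. Suppose that for all large $m$, all designs $Q$, all $\theta\in[\mu/2,\mu]$ and all $k$ with $K_k\le1000\,\omega_m$,*

$$P_{Q,k,\theta}\big(R(\hat h_m)-\theta\ge\mu\Delta_m/8\big)\le e^{-(\ln m)^3}. \tag{7}$$

*Then there is a set $Z$ such that, with $P_Z^*$-probability 1,*

$$R(\hat h_{m_j})-R(c_0)\ge\mu\Delta_{m_j}/4\qquad\text{for all large } j.$$

**Corollary 1.** *Fix $\mu\in(0,1/4]$ and a likelihood-based procedure for $\mathcal M$.*

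*(a) Suppose it has rate $\varphi$ inside the model, where $\varphi$ does not depend on $m$ and $\liminf_{x\downarrow0}\varphi(x)/\sqrt x=0$. Then it is inconsistent under misspecification. More precisely, for some $P^*$ satisfying (4) with $\Delta_\infty>0$, almost surely its excess risk is eventually at least $\mu\Delta_\infty/4$ along a geometric sequence of sample sizes.*

*(b) Suppose it has rate $\varphi_m(x)=A_mx$ inside the model, where $A_m\ge1$ is nondecreasing and $A_m=o(\sqrt m/(\ln m)^2)$. Then for some $P^*$ satisfying (4), almost surely its excess risk is at least $\mu/(40000A_m)$ for infinitely many $m$.*

*Proof.* Use (2) with $t=(\ln m)^3$, which is at most $\omega_m$ for large $m$. Then (7) holds provided that $\varphi_m(1001\mu\Delta_m^2)<\mu\Delta_m/8$. In (a) this is true for a suitable constant $\Delta_m$. In (b) it is true for $\Delta_m=10^{-4}/A_m$. ∎

**Tightness** Both parts are tight, and familiar procedures attain them. The following bounds are of a standard type. We include a proof to fix the constants.

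**Proposition 1.** *For every $P^*$, $k$ and $t\ge1$, each of the following inequalities holds with probability at least $1-e^{-t}$.*

*(a) A classifier $\hat c$ minimizing $L_i+\sqrt{mK_i}$ over $i$ satisfies $R(\hat c)-R(c_k)\le3\sqrt{(K_k+t)/m}$.*

*(b) Let $A\ge20$, fix $\beta\ge1$, and use the prior proportional to $(i+2)^{-2-2\beta A/5}$ on the $c_i$. The Gibbs predictor of the posterior satisfies*

$$R(\hat h_m)-R(c_k)\le \frac{14R(c_k)}{A}+\frac{A(K_k+t)}m.$$

*Moreover, the procedure in (b) has rate $Ax$ inside the model.*

By (a), the rate $3\sqrt x$ is compatible with consistency under misspecification. For (b), take $A=A_m\ge20$ as in Corollary 1(b), and $t=2\ln m$. Under every distribution satisfying (4), the excess risk is then almost surely at most $(14\mu+o(1))/A_m$. So Bayes with a polynomially decaying prior attains, up to constants, the best trade-off open to any likelihood-based procedure.

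**Bayes with the Corrected Prior** The trade-off disappears once the prior may depend on the inputs. Let $\mathcal E(c)=R(c)-\inf_{\mathcal C}R$. For a fixed $c^*\in\mathcal C$, put

$$K(r)=-\ln\Pi\{c:d(c,c^*)\le r\},\qquad \Gamma(\lambda)=\sum_{i\ge1:\ \lambda_i\ge\lambda}\ \inf_{r\ge0}\Big\{\lambda_ir+\frac{K(r)}{\lambda_im}\Big\}.$$

**Theorem 2.** *There is a constant $C_b$, depending only on $b$, with the following property. For all $\mathcal C$, $\Pi$, $P^*$, $c^*\in\mathcal C$, $m$, $t\ge1$ and $\lambda=2^{-n}\le1/(14b)$, with probability at least $1-e^{-t}$ the corrected posterior satisfies*

$$\hat\rho\,\mathcal E\le C_b\Big(\mathcal E(c^*)+\lambda\,\hat\rho\, d(\cdot,c^*)+\Gamma(\lambda)+\frac t{\lambda m}\Big). \tag{8}$$

The parameter $\lambda$ plays the role of a learning rate, but it occurs only in the bound. We may therefore choose it with knowledge of $P^*$.

**Corollary 2.** *Suppose that $c^*$ minimizes $R$ over $\mathcal C$, and that $d(c,c^*)\le B\,\mathcal E(c)^\kappa$ for all $c$, where $B\ge1$ and $\kappa\in[0,1]$. (This always holds with $\kappa=0$.) For $t\ge1$, each of the following holds with probability at least $1-e^{-t}$.*

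*(a) If $\Pi(\{c^*\})\ge e^{-K}$, then $\hat\rho\,\mathcal E\le C_b'\,\big(B(K+t)/m\big)^{1/(2-\kappa)}$, where $C'_b$ depends only on $b$.*

*(b) If $K(r)\le ar^{-p}$ for all $r>0$, with $0<p<1$, then $\hat\rho\,\mathcal E\le C\,t\,m^{-1/(2-\kappa+\kappa p)}$, where $C$ depends only on $a,b,B,p$.*

The exponent in (b) is the minimax exponent of Tsybakov [2004], with prior mass in place of entropy.

Now take $\mathcal M$ with $\Pi(c_k)\propto(k+2)^{-2}$. The Gibbs predictor of $\hat\rho$ has three properties.

- It has rate $O(x)$ inside the model, by (a) with $\kappa=1$ and $B=2$.
- It is consistent under misspecification, by (8) with $\lambda$ of order $m^{-1/2}$ and $c^*$ nearly optimal.
- On the distributions of Corollary 1(a), its excess risk is almost surely $O((\ln m)/m)$, by (a) with $\kappa=1$ and $B=1/(2\Delta_\infty)$.

No likelihood-based procedure has both of the first two.

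## 5 Proofs

We write $\mathrm{KL}$ for Kullback–Leibler divergence and $\mathrm{kl}$ for its Bernoulli version. We use $\mathrm{KL}\le\chi^2$, which gives $\mathrm{kl}(q\|\theta)\le(q-\theta)^2/(\theta(1-\theta))$. We also use the *type bound* [Cover and Thomas 2006, Theorem 11.1.4]: if $\hat P$ is a possible empirical distribution of $m$ draws from a distribution $P$ on $r$ cells, then it occurs with probability at least $(m+1)^{-r}e^{-m\mathrm{KL}(\hat P\|P)}$.

### 5.1 Imitating a likelihood function

Let $V$ be a finite set of indices containing 0. Let $\nu_V$ be the design under which $x_0=0$, $x_k=1$ for $k\in V\setminus\{0\}$, and all other coordinates are independent fair coins.

The next lemma shows that a well-specified source can reproduce prescribed mistake counts on $V$ *exactly*, at a cost that does not depend on the size of $V$. The idea is to write the counts in binary.

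**Lemma 1.** *Let $m\ge64$, and let $(v_k)_{k\in V}$ be integers with minimum $s=v_J$. Put $w_k=v_k-s$ and $\theta=s/m$. Suppose that $0<\theta\le1/4$, $w_0\ge1$, and $w_k\le m/64$ for all $k\in V$. Then there is a design $Q$ such that:*

*(i) the coordinates outside $V$ are fair coins, independent of each other and of the coordinates in $V$;*

*(ii) $Q\ge(w_0/m)\,\nu_V$;*

*(iii) $P_{Q,J,\theta}(L_k=v_k\text{ for all }k\in V)\ge\exp(-C_0(\ln m)^2/\theta)$, for an absolute constant $C_0$.*

*Proof.* Note that $J\ne0$. Let $T=\lfloor\log_2(m/64)\rfloor+1$, so that $w_k<2^T\le m/32$. The design is a mixture of $T+2$ cells, labelled $0,\ldots,T-1,*,\circ$. In every cell $x_0=0$, and the coordinates outside $V$ are independent fair coins. For $k\in V\setminus\{0\}$, the coordinate $x_k$ equals

- the coefficient of $2^a$ in the binary expansion of $w_k$, in cell $a\in\{0,\ldots,T-1\}$;
- 1 in cell $*$;
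- 0 in cell $\circ$.

Set $g_a=2^a$ for $0\le a<T$, and $g_*=w_0$. For $a\ne\circ$, define

$$e_a=\Big\lfloor\frac{\theta g_a}{1-2\theta}\Big\rfloor,\qquad n_a=g_a+2e_a .$$

Then $g_a\le n_a\le2g_a$ and $-1<e_a-\theta n_a\le0$. Let $n_\circ=m-\sum_{a\ne\circ}n_a$ and $e_\circ=s-\sum_{a\neq\circ}e_a$. We have $n_\circ\ge m/2$ and $e_\circ\le m/4$. Since $s=\theta m$, we also have $0\le e_\circ-\theta n_\circ\le T+1$. Give cell $a$ probability $n_a/m$. Properties (i) and (ii) are then immediate.

Consider the event that, for each $a$, exactly $n_a$ examples fall in cell $a$ and $c_J$ errs on exactly $e_a$ of them. On this event $L_J=s$, and disagreeing with $c_J$ on a cell $a\ne\circ$ adds $n_a-2e_a=g_a$ mistakes. The classifier $c_0$ disagrees with $c_J$ only on cell $*$. Any other $c_k$ with $k\in V$ disagrees with $c_J$ exactly on the cells given by the binary digits of $w_k$. Hence $L_k=s+w_k=v_k$ for all $k\in V$.

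By the type bound, the event has probability at least

$$(m+1)^{-2(T+2)}\exp\Big(-\sum_an_a\,\mathrm{kl}(e_a/n_a\,\|\,\theta)\Big).$$

The sum is at most $\sum_a2(e_a-\theta n_a)^2/\theta\le2(T+1)(T+2)/\theta$. As $T\le\log_2m$, this proves (iii). ∎

### 5.2 Proof of Theorem 1

Choose $Z$ at random, making each $k\in I_l$ active independently with probability $N_l^{-2}$. Fix a large $j$, and abbreviate

$$m=m_j,\qquad \delta=\delta_j,\qquad \sigma=\mu\delta m,\qquad \omega=\omega_m=\frac{\sigma^2}{\mu m}.$$

By (3), $\sigma\ge1$ and $\omega\ge\mu(\ln m)^4$. We show that, over the joint randomness of $Z$, the data and the seed,

$$\Pr\big(R(\hat h_m)-R(c_0)<\mu\delta/4\big)=O(m^{-2}). \tag{9}$$

These bounds are summable in $j$. By the Borel–Cantelli lemma and Fubini's theorem, the conclusion of the theorem then holds for almost every $Z$.

Steps 1–3 concern the *truncated* experiment, in which all indices in levels above $j$ are made idle. Let $V$ consist of 0 and the active indices in levels $1,\ldots,j$.

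**Step 1: some active classifier looks better than $c_0$.** Let $n$ be the number of hard examples, and $u_l$ the number of examples with $U\le\mu\delta_l$. Each of $n,u_1,u_j,L_0$ is binomial with mean at most $2\mu m$. By Bernstein's inequality, all four lie within $\sigma$ of their means, except with probability $8e^{-\omega/5}$. In that case

$$|n-2\mu m|\le\sigma,\qquad u_j\le2\sigma,\qquad u_l\le u_1\le2\mu\delta_1m,\qquad \mu m-3\sigma\le L_0\le\mu m+\sigma .$$

In particular $\mu m\le n\le 3\mu m$. Condition on values of the $U_i$ and $Y_i$ for which these bounds hold. An active $k\in I_l$, $l\le j$, has $L_k=H_k+u_l$, where the $H_k$ are independent $\mathrm{Bin}(n,1/2)$ variables.

Let $q=\lfloor n/2-7\sigma\rfloor$, so that $q\ge0$ and $n/2-q\le8\sigma$. The type bound gives

$$\Pr(H_k=q)\ge(m+1)^{-2}e^{-256\sigma^2/n}\ge(m+1)^{-2}e^{-256\omega}.$$

The events that $k\in I_j$ is active and has $H_k=q$ are independent. Their probabilities sum to at least $e^{44\omega}/(m+1)^2\ge m$. Hence one of them occurs, except with probability $e^{-m}$. The corresponding classifier has $L_k\le\mu m-4\sigma$.

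The expected number of active indices in $V$ is at most $2N_j$. By Hoeffding's inequality, they all satisfy $|H_k-n/2|\le30\sigma$, except with probability $4N_je^{-600\omega}\le8e^{-300\omega}$. They then satisfy

$$\mu m-31\sigma\le L_k\le\mu m+31\sigma+2\mu\delta_1m .$$

Let $v=(L_k)_{k\in V}$, and define $s,J,w_k,\theta$ as in Lemma 1. We have shown that, except with probability $O(m^{-2})$,

$$\theta\in[\mu/2,\mu],\qquad w_0\ge\sigma,\qquad \max_kw_k\le64\mu\delta_1m\le\frac m{64},\qquad K_J\le1000\,\omega. \tag{10}$$

The last inequality holds because $K_J\le\ln(2N_j^3+2)\le900\omega+3$.

**Step 2: the procedure must side with the active classifiers.** Fix $(V,v)$ satisfying (10). Let $\Lambda_{V,v}$ be the law under which $L_k=v_k$ for $k\in V$, the other $L_k$ are independent $\mathrm{Bin}(m,1/2)$ variables, and the seed is independent of these. Because the procedure is likelihood-based, $\Lambda_{V,v}$ determines the law of $\hat h_m$.

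Take $Q$ from Lemma 1. By (i), $\Lambda_{V,v}$ is the conditional law of the mistake counts and the seed under $P_{Q,J,\theta}$, given that $L_k=v_k$ on $V$. Since $c_J=1$ almost surely under $\nu_V$, (ii) shows that a predictor with $\nu_Vh\le3/4$ has, under $P_{Q,J,\theta}$,

$$R(h)-\theta=(1-2\theta)\,Q|h-c_J|\ \ge\ \frac12\cdot\frac{\sigma}m\cdot\frac14=\frac{\mu\delta}8 .$$

Combining (7) with (iii), we obtain, uniformly over $(V,v)$ satisfying (10),

$$\Lambda_{V,v}\big(\nu_V\hat h_m\le\tfrac34\big)\le\exp\big(-(\ln m)^3+2C_0(\ln m)^2/\mu\big)=O(m^{-2}). \tag{11}$$

**Step 3: test points.** Draw $m$ further independent inputs $X'_1,\ldots,X_m'$, each conditioned on $U\le\mu\delta$. Let $G$ be the event that $m^{-1}\sum_i\hat h_m(X_i')\le1/2$.

In the truncated experiment, given $(V,v)$, the mistake counts and the seed have law $\Lambda_{V,v}$. The test points are independent of them and have law $\nu_V$, because $\delta\le\delta_l$ for $l\le j$. If $\nu_V\hat h_m>3/4$, then $G$ has conditional probability at most $e^{-m/8}$, by Hoeffding's inequality. Together with (10) and (11), this shows that $G$ has probability $O(m^{-2})$ in the truncated experiment.

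**Step 4: the higher levels are invisible.** We now compare the truncated and full experiments, both including the test points. For each $k$, call the vector of $k$th coordinates of the $2m$ inputs *column $k$*. Condition on the $2m$ values of $U$, the labels, and all columns outside the levels above $j$. These have the same joint law in both experiments.

The remaining columns are conditionally independent. In the truncated experiment they are uniform on $\{0,1\}^{2m}$. In the full experiment, averaged over $Z$, a column in $I_l$ is uniform with probability $1-N_l^{-2}$ and has some other law with probability $N_l^{-2}$. Its $\chi^2$-divergence from the uniform law is therefore at most $N_l^{-4}4^m$. Summing over columns, the KL divergence between the laws of the data and test points in the two experiments is at most

$$\sum_{l>j}N_l^3\,N_l^{-4}\,4^m\le\frac{2\cdot4^m}{N_{j+1}}\le2e^{-m}.$$

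By Pinsker's inequality, $G$ has probability $O(m^{-2})$ in the full experiment too.

**Step 5: conclusion.** Let $\bar h$ be the mean of $\hat h_m(X)$ under $P_Z^*$, conditional on $U\le\mu\delta$. If $\bar h<1/4$, then $G$ holds with conditional probability at least $1-e^{-m/8}$. Hence $\Pr(\bar h<1/4)=O(m^{-2})$.

Under $P^*_Z$, the variables $X$ and $Y$ are independent given $U$. Moreover, $E[1-2Y\mid U]$ is nonnegative, and equals 1 when $U\le\mu\delta$. Therefore

$$R(\hat h_m)-R(c_0)=E\big[\hat h_m(X)(1-2Y)\big]\ge\mu\delta\,\bar h ,$$

where the expectation is over a fresh example. This proves (9). ∎

### 5.3 Proof of Proposition 1

Note that $\sum_ie^{-2K_i}<1$.

(a) By Hoeffding's inequality and a union bound, with probability at least $1-e^{-t}$ we have $|L_i-mR(c_i)|\le\sqrt{mK_i}+\sqrt{mt}$ for all $i$. Then $m(R(\hat c)-R(c_k))\le2\sqrt{mK_k}+2\sqrt{mt}$, which implies the claim.

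(b) Put $\lambda=5/A\le1/4$ and $W(c)=mR(c)-L(c)$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives

$$E\exp\big(\lambda(W(c_i)-W(c_k))-\lambda^2m\,d(c_i,c_k)\big)\le1 .$$

Hence, with probability at least $1-e^{-t}$, for all $i$,

$$W(c_i)-W(c_k)\le\lambda m\,d(c_i,c_k)+(2K_i+t)/\lambda .$$

The posterior is $\rho_i=e^{-2K_i-\beta f_i}/z$, where $f_i=L_i+2K_i/\lambda$ and $z$ is the normalizing constant. Since $\sum_i\rho_i\ln(\rho_ie^{2K_i})\ge0$, we have $\beta\rho f\le-\ln z\le\beta f_k+2K_k$. Combine the last two bounds and use $2/\lambda+2/\beta\le A/2$ to get

$$\rho R-R(c_k)\le\lambda\,\rho\, d(\cdot,c_k)+\frac{A(K_k+t)}{2m}.$$

In general $d(c,c_k)\le R(c)+R(c_k)$, which gives the stated inequality. Under $P_{Q,k,\theta}$ with $\theta\le1/4$ we have $d(c,c_k)\le2(R(c)-\theta)$, which gives the rate $Ax$. ∎

### 5.4 Proof of Theorem 2

Write $\mathrm{KL}(\rho)=\mathrm{KL}(\rho\|\Pi)$, $W=mR-L$ and $\Phi_n=\sum_{i\le n}F_i$. Write also $D^*=D(\cdot,c^*)$ and $d^*=d(\cdot,c^*)$. We use the Gibbs variational formula

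$$-\ln\int e^{-f}d\Pi=\min_\rho\{\rho f+\mathrm{KL}(\rho)\}$$

for bounded $f$, where the minimum is attained at $\rho\propto e^{-f}\Pi$. It gives

$$F_i(c)=\min_\rho\Big\{\lambda_i\,\rho D(c,\cdot)+\frac{\mathrm{KL}(\rho)}{\lambda_i}\Big\}. \tag{12}$$

Let $\rho_i^c$ be the minimizer. With respect to the pseudometric $D$, the function $F_i$ is $\lambda_i$-Lipschitz. Hence $\Phi-\Phi_n$ is $\lambda$-Lipschitz, and $H:=L+6\Phi$ is 7-Lipschitz.

Given $\beta$, the posterior of $c$ is proportional to $e^{-\beta H}\Pi$. We prove (8) for each of these conditional posteriors, on an event that does not depend on $\beta$. This suffices because (8) is linear in $\hat\rho$. From now on $\hat\rho$ denotes one such conditional posterior.

**Step 1: deviation bounds.** Let $\xi\in\{-1,0,1\}$ be the loss of $c'$ minus the loss of $c$ on one example. Since $e^{x-x^2}\le1+x$ for $x\ge-1/2$, we have $Ee^{\lambda_i\xi-\lambda_i^2\xi^2}\le e^{\lambda_iE\xi}$. This gives the first inequality below. The other two follow from the binomial moment generating function:

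$$Ee^{\lambda_i(W(c)-W(c'))-\lambda_i^2D(c,c')}\le1,\qquad Ee^{md^*(c)/2-D^*(c)}\le1,\qquad Ee^{D^*(c)-2md^*(c)}\le1 .$$

Integrate these over $\Pi\otimes\Pi$ or $\Pi$, and apply Markov's inequality and the variational formula. Put $t_i=t+(n-i+1)\ln2$. With probability at least $1-3e^{-t}$, the following hold for all $i\le n$, all distributions $\gamma$ on pairs $(c,c')$, and all distributions $\rho$ on $\mathcal C$:

$$\gamma[W(c)-W(c')]\le\lambda_i\,\gamma D+\frac{\mathrm{KL}(\gamma\|\Pi\otimes\Pi)+t_i}{\lambda_i}, \tag{13}$$

$$m\rho d^*\le2\rho D^*+2\mathrm{KL}(\rho)+2t,\qquad \rho D^*\le2m\rho d^*+\mathrm{KL}(\rho)+t. \tag{14}$$

We work on this event. Note that $\sum_{i\le n}t_i/\lambda_i\le(2t+4\ln2)/\lambda\le5t/\lambda$.

**Step 2: chaining.** Let $W_i(c)=\rho_i^cW$. Apply (13) to $\rho_i^c\otimes\rho_{i+1}^c$ and to $\rho_{i+1}^c\otimes\rho_i^c$, using the triangle inequality through $c$. For $i<n$ this gives

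$$|W_i(c)-W_{i+1}(c)|\le F_i(c)+2F_{i+1}(c)+t_i/\lambda_i .$$

Applied to $\rho_n^c\otimes\rho_n^{c^*}$, (13) gives

$$W_n(c)-W_n(c^*)\le F_n(c)+F_n(c^*)+\lambda D^*(c)+t_n/\lambda .$$

Summing along both chains, we obtain

$$W_1(c)-W_1(c^*)\le3\Phi_n(c)+3\Phi_n(c^*)+\lambda D^*(c)+10t/\lambda .$$

Define the smoothed excess risk $S(c)=m\,\rho_1^c\mathcal E\ge0$. Since $|L(c)-\rho_1^cL|\le\rho_1^cD(c,\cdot)\le2F_1(c)$, it follows that

$$S(c)-S(c^*)\le L(c)-L(c^*)+5\Phi_n(c)+5\Phi_n(c^*)+\lambda D^*(c)+10t/\lambda .$$

Substitute $L=H-6\Phi_n-6(\Phi-\Phi_n)$ and use that $\Phi-\Phi_n$ is $\lambda$-Lipschitz. For every $c$,

$$S(c)+\Phi_n(c)\le S(c^*)+H(c)-H(c^*)+11\Phi_n(c^*)+7\lambda D^*(c)+10t/\lambda . \tag{15}$$

This is why one prior serves every $\lambda$. The terms of $\Phi$ with $i\le n$ pay for the fluctuations, while those with $i>n$ nearly cancel between $c$ and $c^*$.

**Step 3: averaging over the posterior.** By the variational formula and the Lipschitz property of $H$,

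$$\hat\rho H+\frac{\mathrm{KL}(\hat\rho)}\beta\le\rho_1^{c^*}H+\frac{\mathrm{KL}(\rho_1^{c^*})}\beta\le H(c^*)+14b\,F_1(c^*).$$

Since $\mathcal E\le\mathcal E(c^*)+d^*$, the first inequality in (14) gives $S(c^*)\le m\mathcal E(c^*)+4F_1(c^*)+2t$. Since $7\lambda\le1/(2b)$, the second gives

$$7\lambda\hat\rho D^*\le14\lambda m\hat\rho d^*+\frac{\mathrm{KL}(\hat\rho)}{2b}+\frac t2 .$$

Integrate (15) with respect to $\hat\rho$, insert these three bounds, and use $1/\beta\ge1/b$:

$$\hat\rho S+\hat\rho\Phi_n+\frac{\mathrm{KL}(\hat\rho)}{2b}\le m\mathcal E(c^*)+29b\,\Phi_n(c^*)+14\lambda m\hat\rho d^*+\frac{11t}\lambda . \tag{16}$$

**Step 4: removing the smoothing.** Let $\gamma(dc,dc')=\hat\rho(dc)\rho_1^c(dc')$. Its divergence from $\Pi\otimes\Pi$ is $\mathrm{KL}(\hat\rho)+\int\mathrm{KL}(\rho_1^c)\hat\rho(dc)$. By (13) with $i=1$,

$$m\hat\rho\mathcal E-\hat\rho S=\gamma[L(c)-L(c')]+\gamma[W(c)-W(c')]\le3\hat\rho F_1+2\mathrm{KL}(\hat\rho)+5t/\lambda .$$

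Thus $m\hat\rho\mathcal E$ is at most $4b$ times the left side of (16), plus $5t/\lambda$.

Finally, for any $r$ with $K(r)<\infty$, insert $\rho=\Pi(\cdot\mid d^*\le r)$ into (12) and (14). This gives

$$F_i(c^*)\le2\lambda_imr+2K(r)/\lambda_i+\lambda_it,$$

so $\Phi_n(c^*)\le2m\Gamma(\lambda)+t$. Hence (8) holds with probability at least $1-3e^{-t}$. Replacing $t$ by $t+\ln3$ and enlarging $C_b$ completes the proof. ∎

*Proof of Corollary 2.* We may assume $C_b\ge14b$. Let $x=\hat\rho\,\mathcal E$. By Jensen's inequality, $\hat\rho d^*\le Bx^\kappa$. Given $\varepsilon\in(0,1]$, choose $\lambda=2^{-n}$ between $\varepsilon^{1-\kappa}/(4BC_b)$ and $\varepsilon^{1-\kappa}/(2BC_b)$. Since $\varepsilon^{1-\kappa}x^\kappa\le\varepsilon+x$, (8) gives

$$x\le\varepsilon+2C_b\big(\Gamma(\lambda)+t/(\lambda m)\big).$$

For (a), taking $r=0$ gives $\Gamma(\lambda)\le2K/(\lambda m)$. Choose $\varepsilon=(B(K+t)/m)^{1/(2-\kappa)}$. If this exceeds 1, the claim is trivial.

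For (b), take $r=(\lambda_i^2m)^{-1/(1+p)}$ in the $i$th term of $\Gamma$. Summing a geometric series gives $\Gamma(\lambda)=O(\lambda^{-(1-p)/(1+p)}m^{-1/(1+p)})$. With $\varepsilon=m^{-1/(2-\kappa+\kappa p)}$, both $\Gamma(\lambda)$ and $1/(\lambda m)$ are $O(\varepsilon)$. ∎

## 6 Relevance and Related Work

**Theoretical Interest** The model, and the device of mixing hard examples with noiseless ones, come from Grünwald [2006] and Grünwald and Langford [2007]. Zhu and Srebro [2025] found the exact worst-case limiting error of two-part MDL for each weight on the complexity term. Zhu, Ohannessian and Srebro [2026] extended this to PAC-Bayesian and empirical Bayes rules, for which a prior depending on the sample size restores consistency. Those results give exact constants for particular rules. Theorem 1 covers all likelihood-based rules at once, and shows that every repair within this class must give up the fast rate inside the model.

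The idea of two problems with similar training errors but different solutions goes back to Kearns, Mansour, Ng and Ron [1997], who used it against penalty-based model selection at a given sample size. Arlot [2010] showed that penalties depending only on dimension lose a constant factor in heteroskedastic regression. Our procedures may read the entire infinite likelihood function and return any predictor, and they fail on one fixed distribution. Lemma 1 and the sparse placement of active classifiers make this possible. The estimate in Step 4 of Section 5.2 is the usual $\chi^2$ calculation for sparse mixtures.

Robins and Ritov [1997] showed that likelihood-based methods can fail in missing-data problems because they ignore known selection probabilities. In our setting too, the ignored information is ancillary. It is not needed for the fast rate when the model is right, but it is needed to keep that rate safely when the model may be wrong.

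Margin-adaptive rates are known for other methods, including the relative PAC-Bayesian bounds of Catoni [2007] and the Safe Bayesian learning rate of Grünwald [2012]. What Theorem 2 adds is that, for an arbitrary class and base prior, the adaptation can be built into the prior before any label is seen. Its proof draws on the PAC-Bayesian chaining of Audibert and Bousquet [2007], and $\Phi$ is a smoothed majorizing-measure functional in the sense of Fernique and Talagrand. Inequality (13) is of the type used by Mhammedi, Grünwald and Guedj [2019]. The square-root penalty of Tsybakov and van de Geer [2005] is an earlier example, for boundary fragments, of a label-free penalty that adapts to the margin.

**Practical Relevance** Remedies such as SafeBayes [Grünwald and van Ommen 2017] and cross-validation use more of the data than the likelihood function. Corollary 1 shows that a general remedy which keeps fast rates has to do so. Theorem 2 shows that in classification the inputs are enough.

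The results have limits. Theorem 1 assumes a uniform guarantee with failure probability $e^{-(\ln m)^3}$, and we have not proved it for guarantees that hold only in expectation. It gives failure along a subsequence of sample sizes. It concerns the model $\mathcal M$, and it cannot hold in all models, since in some the likelihood function determines the unordered sample. The prior (6) changes as new inputs arrive, so successive posteriors are not related by sequential conditioning. We make no claim that it is cheap to compute.

## References

Arlot, S. (2010). Choosing a penalty for model selection in heteroscedastic regression. arXiv:0812.3141.

Audibert, J.-Y. and O. Bousquet (2007). Combining PAC-Bayesian and generic chaining bounds. *Journal of Machine Learning Research 8*, 863–889.

Catoni, O. (2007). *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*. Institute of Mathematical Statistics.

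Cover, T. and J. Thomas (2006). *Elements of Information Theory* (2nd ed.). Wiley.

Grünwald, P. (2006). Bayesian inconsistency under misspecification. Presented at the Valencia 8 meeting on Bayesian Statistics.

Grünwald, P. (2012). The safe Bayesian: learning the learning rate via the mixability gap. In *Algorithmic Learning Theory*.

Grünwald, P. and J. Langford (2007). Suboptimal behavior of Bayes and MDL in classification under misspecification. *Machine Learning 66*, 119–149.

Grünwald, P. and T. van Ommen (2017). Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it. *Bayesian Analysis 12*(4), 1069–1103.

Kearns, M., Y. Mansour, A. Ng, and D. Ron (1997). An experimental and theoretical comparison of model selection methods. *Machine Learning 27*, 7–50.

Mhammedi, Z., P. Grünwald, and B. Guedj (2019). PAC-Bayes un-expected Bernstein inequality. In *Advances in Neural Information Processing Systems 32*.

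Robins, J. and Y. Ritov (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine 16*, 285–319.

Tsybakov, A. (2004). Optimal aggregation of classifiers in statistical learning. *Annals of Statistics 32*(1), 135–166.

Tsybakov, A. and S. van de Geer (2005). Square root penalty: adaptation to the margin in classification and in edge estimation. *Annals of Statistics 33*(3), 1203–1224.

Zhu, X., M. Ohannessian, and N. Srebro (2026). Overfitting and generalizing with (PAC) Bayesian prediction in noisy binary classification. arXiv:2603.22644.

Zhu, X. and N. Srebro (2025). Quantifying overfitting along the regularization path for two-part-code MDL in supervised classification. arXiv:2503.02110.
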